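# Internally-Standardized Linear Causal Models over Time: A Sharp Threshold between Stability and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Internally-standardized structural causal models (iSCMs) rescale each variable to unit variance before it acts on its children. They were introduced to remove depth-dependent artifacts from benchmarks and were proposed as stable models of temporal systems. We study this stability for linear, time-invariant mechanisms at the population level, allowing acyclic instantaneous effects. Let $L$ be the largest $\ell_1$ norm of a variable's weights, in units of its noise scale. If $L\le1$, or if no two directed paths with the same endpoints have opposite signs, we prove that the correlations converge exponentially to a unique stationary state. The constant $1$ is sharp. Under any larger bound on $L$, suitable graphs make the correlation dynamics approximate any continuous map with values in a fixed neighborhood of the identity matrix. These models can be multistable, oscillating or chaotic, and approximate stationary states are PPAD-hard to find. The same holds for every sufficiently regular rule that standardizes a variable using the correlations of its parents, provided that edge signs are free and its coefficients on uncorrelated parents have $\ell_1$ norm above $1$. For iSCMs, this last condition is also exactly the one under which joint interventions can have unbounded effects as graphs grow. Our negative results concern constructed graphs, not typical random ones.

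## 1 Introduction

Causal discovery algorithms are mostly evaluated on simulated data, so the properties of the simulator shape what we believe about the algorithms. In commonly used structural causal models (SCMs), variances and correlations drift along the causal ordering, and simple baselines can exploit this drift (Reisach et al., 2021; 2023). Ormaniec et al. (2025) address the problem by standardizing each variable during generation. They prove that the mechanisms of the resulting linear iSCMs do not become deterministic with depth. They also suggest that this makes iSCMs suitable for large, temporal and physical systems.

This proposal needs more than bounded variances. If the same mechanisms are applied again and again, the distribution should settle down, and its limit should be determined by the mechanisms. Otherwise, correlations keep revealing a variable's position in the ordering, or they depend forever on how the simulation was started. On a chain, the correlations do settle. In general, however, each standardization constant depends on the correlations of the parents and in turn changes the correlations of the children. A linear iSCM is therefore a nonlinear dynamical system on correlation matrices.

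In this work, we find the weight threshold up to which this system is always stable, and we describe what it can do beyond that threshold. In Section 4.1, we prove global convergence when the weights are weak, and for weights of any size when paths do not cancel. In Section 4.2, we determine exactly which mechanisms keep causal effects bounded on all graphs. In Section 4.3, we prove our main result: any single mechanism outside this class is *universal*. Copies of it, combined only with sign changes and noise, approximate every continuous map between correlation matrices whose values are not too close to singular. The argument covers a general class of local standardization rules, including those of other benchmark generators. Section 5 derives the consequences for temporal models.

## 2 Background and Related Work

**Internally-standardized SCMs.** A linear iSCM on a directed acyclic graph (DAG) assigns

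$$x_v:=\mathbf w_v^\top\tilde{\mathbf x}_{\mathrm{pa}(v)}+\varepsilon_v,\qquad \tilde x_v:=x_v/s_v,\qquad s_v:=\sqrt{\operatorname{Var}[x_v]}. \tag{1}$$

The noises are independent and centered with unit variance. Any other positive noise scale can be absorbed into $\mathbf w_v$. We also allow *inputs*. These are parentless, centered, unit-variance variables that are independent of the noises but may be correlated with each other. With $L:=\max_v\|\mathbf w_v\|_1$, we have $1\le s_v^2\le1+L^2$. The parents thus explain at most a fraction $L^2/(1+L^2)$ of any variance, which is essentially the bound of Ormaniec et al. (2025).

**Other generators.** Squires et al. (2022) fix the explained fraction at one half. Andrews and Kummerfeld (2024) express coefficients through a Cholesky factor of the parents' correlation matrix. Herman et al. (2025) use (1) with a different weight distribution and propose a time-series extension of their sampler. In Bayesian time-series analysis, stationarity is enforced by transforming all coefficients jointly (Heaps, 2023; Heaps et al., 2026). We are not aware of earlier convergence thresholds or universality results for repeated local standardization.

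**Normalization in neural networks.** Internal standardization resembles batch normalization, whose behavior in depth has been studied for random weights (Yang et al., 2019; Daneshmand et al., 2020). The closest expressivity result we know is by Ni et al. (2024), who show that linear layers with layer normalization can classify any finite sample. Their normalization acts on each sample and makes the network nonlinear in its input. Our models remain linear in the variables and add noise at every node, and our construction has no continuous parameters to tune.

**Origins of the techniques.** Restoring a signal from noisy copies goes back to von Neumann (1956), and Makur et al. (2020) study thresholds for it on DAGs. Our proofs adapt Datko's (1972) stability argument, Koenigs' (1884) linearization, randomized rounding (Raghavan and Thompson, 1987), and the smoothing step of Leshno et al. (1993). The comparison inequality behind Theorem 2 was suggested by uniqueness arguments for harmonic maps into a hemisphere (Jäger and Kaul, 1979; Kendall, 1991).

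## 3 Internal Standardization over Time

### 3.1 Definition

A *temporal iSCM* with $d$ series and maximal lag $p\ge1$ assigns, for $t\ge1$,

$$x_{i,t}:=\sum_{\tau=0}^{p}\sum_{j=1}^d w^{(\tau)}_{j,i}\,\tilde x_{j,t-\tau}+\varepsilon_{i,t},\qquad \tilde x_{i,t}:=x_{i,t}/s_{i,t}.$$

The weights do not depend on $t$, at least one of them is nonzero, and the lag-zero edges form a DAG. The variables at times $1-p,\dots,0$ are inputs. Unrolled over time, this is the model (1) on a DAG that repeats with depth.

Let $\mathcal C_n$ be the compact convex set of $n\times n$ correlation matrices. The *state* $R_t\in\mathcal C_{dp}$ is the correlation matrix of the last $p$ time slices. It evolves as $R_{t+1}=\Gamma(R_t)$, where $\Gamma$ is continuous because $s_v\ge1$. A *stationary state* is a fixed point of $\Gamma$. With jointly Gaussian noises and inputs, the state determines the distribution of these slices.

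### 3.2 Implied Models

An iSCM is an ordinary linear SCM with *implied weights* $\tilde w_{u,v}=w_{u,v}/s_v$. The *total effect* $T_{u,v}$ is the sum, over directed paths from $u$ to $v$, of the products of implied weights, with $T_{v,v}=1$.

We group time into blocks of $p$ slices, with the inputs in block $0$. Let $P_k$ be the matrix of total effects of the inputs on block $k$, with one row per variable of block $k$. We write $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry.

**Lemma 1 (Existence and decay of initial values).** *Let $N=dp$ and $K=\lceil4L^2N^2\rceil$. In every temporal iSCM and from every initial state,*
$$\|P_k\|_\infty\le\max(1,LN)\,2^{-\lfloor k/K\rfloor}.$$
*A stationary state exists, and the implied vector autoregression at each stationary state is stable.*

Thus the initial *values* are always forgotten. The initial *correlations* may not be, because they also act through the constants $s_v$.

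### 3.3 General Standardizing Mechanisms

A *standardizing mechanism* with $m$ parents is a continuous map $\mathbf a$ from the positive definite matrices in $\mathcal C_m$ to $\mathbb R^m$ that is Lipschitz near $I$ and satisfies $\mathbf a(C)^\top C\mathbf a(C)<1$. To apply it, we choose $m$ distinct parents, an order and signs. For the resulting vector $\mathbf y=(\pm\tilde x_{u_1},\dots,\pm\tilde x_{u_m})$ with correlation matrix $C$, we set

$$\tilde x_v:=\mathbf a(C)^\top\mathbf y+\sqrt{1-\mathbf a(C)^\top C\mathbf a(C)}\;\varepsilon_v .$$

The *gain* of the mechanism is $\lambda:=\|\mathbf a(I)\|_1$. We call the mechanism *amplifying* if $\lambda>1$. With their parameters held fixed, the generators of Section 2 have the following population forms.

| Generator | $\mathbf a(C)$ | Amplifying if and only if |
|---|---|---|
| iSCM; Herman et al. | $\mathbf w/\sqrt{1+\mathbf w^\top C\mathbf w}$ | $\lVert\mathbf w\rVert_1^2>1+\lVert\mathbf w\rVert_2^2$ |
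| Squires et al. | $\mathbf w/\sqrt{2\mathbf w^\top C\mathbf w}$ | $\lVert\mathbf w\rVert_1^2>2\lVert\mathbf w\rVert_2^2$ |
| Andrews and Kummerfeld | $\operatorname{chol}(C)^{-\top}\boldsymbol\theta$, with $\lVert\boldsymbol\theta\rVert_2<1$ | $\lVert\boldsymbol\theta\rVert_1>1$ |

Amplification is a mild condition. It holds whenever two independent causes of equal strength together explain more than half of the variance of their effect. An iSCM mechanism with $m$ weights of magnitude $w$ is amplifying exactly when $m(m-1)w^2>1$.

## 4 Analysis

All results are at the population level. Proofs are given in Appendix A.

### 4.1 Convergence with Increasing Depth

A temporal iSCM is *cancellation-free* if, in the unrolled graph, any two directed paths with the same endpoints have weight products of the same sign. This includes all models with nonnegative weights.

**Theorem 2 (Global convergence).** *Suppose that a temporal iSCM has $L\le1$ or is cancellation-free. Then it has a unique stationary state $R_*$. For every initial state, with $k=\lfloor t/p\rfloor$:*

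*(a) If $L\le1$, then $\|R_t-R_*\|_{\max}\le4\theta^{k-1}$. Here $\theta=L/\sqrt{1+w_{\min}^2/2}<1$, and $w_{\min}$ is the smallest nonzero weight magnitude.*

*(b) If the model is cancellation-free, then $\|R_t-R_*\|_{\max}\le4\max(1,LN)\,2^{-\lfloor k/K\rfloor}$.*

The rate in (a) does not depend on the number of series. Part (b) places no restriction on weight magnitudes or on the number of feedback loops. Running a cancellation-free iSCM forward therefore approaches a stable, standardized autoregression on the given graph, after a burn-in polynomial in $d$, $p$ and $L$. No weights have to be rejected.

### 4.2 Amplification of Causal Effects

Suppose that two variables each consist of $\beta$ times a common unit-variance signal, plus independent noise. Their child in an iSCM with weights $(w,w)$ carries the signal with coefficient

$$\frac{2w\beta}{\sqrt{1+2w^2+2w^2\beta^2}} . \tag{2}$$

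For $w>0$, the slope at $\beta=0$ is the gain $\lambda$. Weak signals therefore grow when the mechanism is amplifying.

The converse is less clear. Negatively correlated parents reduce $s_v$, so a non-amplifying mechanism can have implied weights of $\ell_1$ norm above $1$. We show that no graph can compound these local gains.

**Theorem 3 (Exact condition for bounded effects).** *Consider a linear iSCM with inputs on a finite DAG, and let $\gamma_u:=1+\|\mathbf w_u\|_2^2-\|\mathbf w_u\|_1^2$. If no mechanism is amplifying, that is, if all $\gamma_u\ge0$, then every variable $v$ satisfies*

$$\sum_{u\text{ input}}|T_{u,v}|+\sum_{u\text{ not an input}}\frac{\gamma_u}{s_u^2}\,|T_{u,v}|\le2 .$$

*Conversely, for a mechanism of gain $\lambda>1$, the first sum equals $\lambda^k$ at the sink of a complete tree of depth $k$ with independent inputs.*

Any set of variables that is closed under taking parents can serve as the inputs. Suppose we shift each of them by at most one standard deviation, keeping the constants $s_v$ fixed. Without amplifying mechanisms, no variable then moves by more than two standard deviations, whatever the size and signs of the graph.

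### 4.3 Universality

Expression (2) is nonlinear in $\beta$. This is forced, because a mechanism that amplifies weak signals and preserves unit variance must saturate. We use the saturation as an activation function.

A *circuit* for a mechanism $\mathbf a$ is a finite DAG with $n$ inputs and $n'$ designated non-input variables, its outputs. Every non-input variable is either a root $\tilde x_v=\varepsilon_v$ or applies $\mathbf a$. We require the parents' correlation matrices to be positive definite for every input correlation matrix $R\in\mathcal C_n$. The correlation matrix $\widehat F(R)$ of the outputs is then continuous in $R$.

**Theorem 4 (Every amplifying mechanism is universal).** *For every amplifying standardizing mechanism, there is a constant $c_*\in(0,1]$ with the following property. Let $F:\mathcal C_n\to\mathcal C_{n'}$ be continuous, and suppose that all eigenvalues of $F(R)$ exceed $1-c_*$ for all $R$. Then, for every $\epsilon>0$, some circuit satisfies*

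$$\sup_{R\in\mathcal C_n}\|\widehat F(R)-F(R)\|_{\max}\le\epsilon .$$

*For the iSCM mechanism with $m$ weights of magnitude $w$, where $m(m-1)w^2>1$, one can take*
$$c_*=1-\frac1{m(m-1)w^2}.$$

Two parents per variable and weights $\pm1$ already give $c_*=1/2$. As $w\to\infty$, we have $c_*\to1$, so iSCMs of in-degree two with unrestricted weights approximate every continuous map $\mathcal C_n\to\mathcal C_{n'}$.

The hypothesis $\lambda>1$ cannot be weakened to $\lambda\ge1$. The constant mechanism $\mathbf a\equiv(1/2,1/2)$ has gain $1$, and all its circuits compute affine maps of $R$.

## 5 Consequences for Temporal Models

When $n=n'$, we can use the outputs of a circuit at time $t-1$ as its inputs at time $t$. This gives a lag-one temporal model whose output correlations iterate $\widehat F$. States and stationary states are defined as in Section 3.1.

### 5.1 Long-Run Behavior

**Corollary 5 (Failure of stability).** *For every amplifying mechanism and every $k$, some lag-one temporal model built from it has two variables whose correlation $\rho_t$ has all of the following properties.*

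1. *There are at least $k$ stationary states, with different values of $\rho$.*
2. *From $R_0=I$, the correlation $\rho_t$ alternates forever between two disjoint closed intervals.*
3. *There are disjoint closed intervals $J_0,J_1$ such that, for every binary sequence $(b_t)$, some initial state gives $\rho_t\in J_{b_t}$ for all $t\ge0$.*

*In particular, all temporal iSCMs with $L\le L_0$ converge from every initial state if and only if $L_0\le1$. The same threshold holds for uniqueness of the stationary state.*

The threshold is the point at which the bound $L^2/(1+L^2)$ on explained variance reaches one half.

For iSCMs, the three properties persist under small changes of the weights. On the graph constructed for two parents and weights $\pm1$, they therefore have positive probability when time-invariant weights are drawn from the common benchmark distribution $\mathrm{Unif}_\pm[0.5,2]$.

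### 5.2 Computational Hardness

One might try to avoid the burn-in by solving for a stationary state directly. This is hard in general, although Lemma 1 guarantees that such a state exists for every temporal iSCM.

**Theorem 6 (Hardness of standardizing).** *Fix an amplifying mechanism. There is a constant $\epsilon>0$ such that, given the signed graph and parent orders of a lag-one temporal model built from it:*

*(a) It is PPAD-hard to find a state $R$ with $\|\Gamma(R)-R\|_{\max}\le\epsilon$.*

*(b) It is PSPACE-hard to approximate $\limsup_t\rho_t$ within $\epsilon$, where $\rho_t$ is the correlation of two given variables and $R_0=I$.*

## 6 Conclusions

**Bounded variance does not imply a stable generative process.** Every temporal iSCM forgets its initial values and has a stationary state. Beyond $L=1$, its mechanisms need not determine that state, and the process need not approach any such state.

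**Instability requires both strength and cancellation.** Weak weights guarantee convergence, and so do consistent path signs. The second condition gives a way to simulate standardized time series with strong effects and feedback.

**Changing the local rule does not remove the problem.** Theorem 4 covers every standardizing mechanism of gain above $1$. Within this class, a guarantee for all graphs and signs must exclude even two independent, equally strong causes that explain more than half of a variance.

Two questions remain open. First, for in-degree at most $m$ and weight magnitudes at most $w$, we do not know whether convergence always holds when $1/m<w\le1/\sqrt{m(m-1)}$. In this range, Theorem 3 bounds the total effects but not the feedback through $s_v$. Second, our circuits are designed and may be very large, so they do not show how often instability occurs on random graphs.

## Appendix A: Proofs

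### A.1 Existence and Decay (Lemma 1)

Let $X_k$ and $\boldsymbol\varepsilon_k$ collect the standardized variables and noises of block $k$, and let $D_k$ be the diagonal matrix of its constants $s_v$. Then
$$D_kX_k=W_0X_k+W_1X_{k-1}+\boldsymbol\varepsilon_k,$$
where $W_0$ is strictly triangular in a topological order and $\|W_1\|_\infty\le L$. Put $H_k=(D_k-W_0)^{-1}$ and $P_{k,j}=H_kW_1\cdots H_{j+1}W_1$, with $P_{k,k}=I$. Then $P_k=P_{k,0}$ and

$$X_k=P_{k,0}X_0+\sum_{l=1}^kP_{k,l}H_l\,\boldsymbol\varepsilon_l .$$

The summands are uncorrelated, and the variances of the entries of $X_k$ sum to $N$. Hence $\sum_l\|P_{k,l}H_l\|_F^2\le N$. We have $P_{k,l-1}=P_{k,l}H_lW_1$, and $\|A\|_\infty\le\sqrt N\|A\|_F$ for $N\times N$ matrices. Therefore

$$\sum_{j=0}^{k-1}\|P_{k,j}\|_\infty^2\le L^2N^2. \tag{3}$$

If $k\ge K$, some $j\in\{k-K,\dots,k-1\}$ thus has $\|P_{k,j}\|_\infty\le1/2$. We factor $P_{k,0}=P_{k,j}P_{j,0}$ and repeat, which is possible at least $\lfloor k/K\rfloor$ times. The remaining factor is $I$ or, by (3), has norm at most $LN$. This proves the bound.

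Brouwer's theorem gives a fixed point of $\Gamma$. At a fixed point, $s_{i,t}$ does not depend on $t$. Then $P_k$ is the $kp$-th power of the companion matrix of the implied autoregression. Since $P_k\to0$, that matrix has spectral radius below $1$. ∎

### A.2 Convergence (Theorem 2)

**A comparison inequality.** We run the model from two initial states with the same noises, and mark the second run by primes. Let $\|\cdot\|$ be the $L^2$ norm, and put $\delta_v=\|\tilde x_v-\tilde x_v'\|\le2$. For a non-input $v$, the unit variances give
$$\|x_v-x'_v\|^2=(s_v-s'_v)^2+s_vs'_v\,\delta_v^2 .$$
The noise cancels in $x_v-x_v'$, so $\|x_v-x_v'\|\le\sum_u|w_{u,v}|\delta_u$. Together, these yield
$$\delta_v\le\sum_{u\in\mathrm{pa}(v)}\sqrt{|\tilde w_{u,v}|\,|\tilde w'_{u,v}|}\;\delta_u .$$

Let $M_v=\sum_\pi|\tilde w_\pi|$, where $\pi$ ranges over directed paths from an input to $v$ and $\tilde w_\pi$ is the product of implied weights along $\pi$. Iterating the last inequality and applying Cauchy–Schwarz gives

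$$\delta_v\le2\sum_\pi\sqrt{|\tilde w_\pi||\tilde w'_\pi|}\le2\sqrt{M_vM'_v}. \tag{4}$$

The correlations of $u$ and $v$ in the two runs differ by at most $\delta_u+\delta_v$. All variables in $R_t$ lie in blocks of index at least $\lfloor t/p\rfloor$. It therefore suffices to bound $M_v$ on block $k$, uniformly over initial states.

**Part (a).** Since $\sum_u|\tilde w_{u,v}|\le L\le1$, we have $M_v\le1$ everywhere. If a non-input has no parents, then $M_v=0$.

Now let $v$ lie in a block $k\ge2$ and have parents. None of them is an input. Let $u$ be the last parent in a topological order. Then $\varepsilon_u$ is independent of the other parents, so $\operatorname{Cov}[x_v,\varepsilon_u]=w_{u,v}/s_u$. Also $\operatorname{Cov}[x_v,\varepsilon_v]=1$ and $s_u^2\le2$. Bessel's inequality gives $s_v^2\ge1+w_{\min}^2/2$, and hence
$$M_v\le\theta\max_{u\in\mathrm{pa}(v)}M_u .$$
The parents lie in block $k$ or $k-1$. Induction in topological order gives $M_v\le\theta^{k-1}$ on block $k$.

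**Part (b).** Implied weights have the same signs as the original weights. Thus all paths from a given input to $v$ have the same sign, and
$$M_v=\sum_{u\text{ input}}|T_{u,v}|\le\|P_k\|_\infty .$$
Lemma 1 bounds the right-hand side.

In both cases, we take the second run to be stationary and obtain the stated bound. Taking both runs to be stationary gives uniqueness. ∎

### A.3 Bounded Effects (Theorem 3)

We first show that all implied weights have magnitude at most $1$. Fix a non-input $u$, and write $\mathbf w=\mathbf w_u$, $s=s_u$ and $\ell=\|\mathbf w\|_1$. For each parent $j$,
$$s^2\ge1+w_j^2-2|w_j|(\ell-|w_j|)\ge w_j^2,$$
because $2|w_j|(\ell-|w_j|)\le\ell^2-\|\mathbf w\|_2^2\le1$.

Let $\Sigma$ be the correlation matrix of all variables, and define
$$Q(\mathbf b)=\mathbf b^\top\Sigma\mathbf b,\qquad V(\mathbf b)=\|\mathbf b\|_1+Q(\mathbf b).$$
We run a random process on integer vectors, starting from the basis vector $\mathbf b=\mathbf e_v$, for which $V=2$. Fix a topological order that lists the inputs first, and visit the non-inputs in reverse order.

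On visiting $u$, let $n=b_u$. Draw independent variables $B_j\sim\mathrm{Binomial}(|n|,|\tilde w_{j,u}|)$ for $j\in\mathrm{pa}(u)$, and replace $\mathbf b$ by
$$\mathbf b'=\mathbf b-n\mathbf e_u+\sum_j\operatorname{sign}(n\tilde w_{j,u})B_j\,\mathbf e_j .$$
Given $\mathbf b$, the mean of $\mathbf b'$ is $\bar{\mathbf b}=\mathbf b-n\mathbf e_u+n\sum_j\tilde w_{j,u}\mathbf e_j$. We have $\mathbf b^\top\tilde{\mathbf x}=\bar{\mathbf b}^\top\tilde{\mathbf x}+n\varepsilon_u/s$, and $\bar{\mathbf b}$ is supported on variables before $u$. Hence $Q(\mathbf b)=Q(\bar{\mathbf b})+n^2/s^2$.

Since the $B_j$ are independent and $\Sigma_{jj}=1$, we obtain, conditionally on $\mathbf b$,

$$\mathbb E\,Q(\mathbf b')=Q(\bar{\mathbf b})+|n|\Big(\frac{\ell}{s}-\frac{\|\mathbf w\|_2^2}{s^2}\Big),\qquad \mathbb E\|\mathbf b'\|_1\le\|\mathbf b\|_1+|n|\Big(\frac\ell s-1\Big).$$

Because $n$ is an integer, $n^2\ge|n|$. Adding the two estimates gives

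$$\mathbb E\,V(\mathbf b')-V(\mathbf b)\le-|n|\,\frac{(s-\ell)^2+\gamma_u}{s^2}\le-|n|\frac{\gamma_u}{s^2}.$$

Let $n_u$ be the value of $n$ on visiting $u$, and let $\mathbf b^{\rm end}$ be the final vector. Summing over the visits and using $Q\ge0$ gives
$$\mathbb E\|\mathbf b^{\rm end}\|_1+\sum_u\frac{\gamma_u}{s_u^2}\,\mathbb E|n_u|\le2.$$
In expectation, each step substitutes the implied assignment of $u$. Thus $\mathbb En_u=T_{u,v}$ for non-inputs and $\mathbb Eb^{\rm end}_u=T_{u,v}$ for inputs. Jensen's inequality completes the bound.

For the converse, the parents of every node in the tree are independent. Each level therefore multiplies the sum of absolute effects by $\|\mathbf a(I)\|_1=\lambda$. ∎

### A.4 Universality (Theorem 4)

#### Definitions

Signs can be absorbed into the edges, by replacing $\mathbf a$ with $C\mapsto S\mathbf a(SCS)$ for a diagonal sign matrix $S$. We may thus assume that $a_j:=a_j(I)\ge0$. Then $\sum_ja_j=\lambda>1$ and $\alpha:=\max_ja_j\in(0,1)$.

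The *shared variables* $\mathbf z$ are the $n$ inputs together with $r=\max(2,n')$ additional roots. Their correlation matrix is $R\oplus I_r$. We denote the corresponding basis vectors by $e_1,\dots,e_n$ and $\xi_1,\dots,\xi_r$. We work in the space of continuous functions $\beta:\mathcal C_n\to\mathbb R^{n+r}$ with the supremum norm $\|\cdot\|$, and we define the functions
$$\langle\beta,\beta'\rangle(R)=\beta(R)^\top(R\oplus I_r)\beta'(R),\qquad|\beta|^2=\langle\beta,\beta\rangle .$$

A *formula* is defined recursively as one of the following:

- a new root;
- the mechanism applied to one signed shared variable, in a slot with $a_j=\alpha$, and to $m-1$ new roots;
- the mechanism applied to $m$ signed formulas that are *disjoint*, meaning that they have only shared variables in common.

By induction, the last variable of a formula equals $\beta(R)^\top\mathbf z$ plus a combination of the formula's own noises, and this combination has positive variance. We call $\beta$ the *signal* of the formula. In the first two cases, the signal is $0$ or $\pm\alpha$ times a basis vector.

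In the third case, let $\beta_1,\dots,\beta_m$ be the signed signals of the parents. Their correlation matrix $C$ has off-diagonal entries $\langle\beta_j,\beta_k\rangle$. It is a Gram matrix plus a positive diagonal matrix, so it is positive definite. The new signal is the continuous function

$$\beta=\sum_ja_j(C)\beta_j. \tag{5}$$

Let $\mathcal S$ be the set of signals and $\mathcal F$ its closed linear span. Flipping all signs in (5) leaves $C$ unchanged, so $\mathcal S=-\mathcal S$. Combining one formula with $m-1$ new roots shows that $\alpha\mathcal S\subseteq\mathcal S$. Finally, $\mathcal F$ contains all $e_i$ and $\xi_k$.

#### Weak signals combine linearly

**Lemma 7.** *For every $\beta\in\mathcal F$, we have $\operatorname{dist}(t\beta,\mathcal S)=o(t)$ as $t\downarrow0$.*

*Proof.* The ratio $\operatorname{dist}(t\beta,\mathcal S)/t$ is $1$-Lipschitz in $\beta$. It therefore suffices to treat $\beta=\sum_{i=1}^hc_i\beta_i$ with $c_i\ge0$ and $\beta_i\in\mathcal S$.

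Fix $\eta>0$, and choose $D$ with $\alpha^D\le\eta$ and $\lambda^D\ge\sum_ic_i+h\eta$. In the complete $m$-ary tree of depth $D$, give the leaf $(j_1,\dots,j_D)$ the mass $a_{j_1}\cdots a_{j_D}$. Each mass is at most $\eta$, and the masses sum to $\lambda^D$.

For $t\in(0,1]$, choose $M$ with $\alpha^{M+1}<t\le\alpha^M$. Selecting leaves greedily gives disjoint sets $\Lambda_1,\dots,\Lambda_h$ whose masses $\mu_i$ satisfy
$$0\le\mu_i-c_it/\alpha^M\le\eta.$$
At the leaves in $\Lambda_i$, place disjoint formulas with signal $\alpha^M\beta_i$. Place new roots at the other leaves, and apply the mechanism at every inner node.

Let $t\to0$ with $D$ fixed. By (5) and induction on the height, all signals in the tree are $O(\alpha^M)$ and all matrices $C$ tend to $I$. This holds uniformly in $R$ and over the finitely many choices of the $\Lambda_i$. By continuity of $\mathbf a$, the final signal is $\alpha^M\big(\sum_i\mu_i\beta_i+o(1)\big)$. Its distance from $t\beta$ is at most
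$$\frac t\alpha\Big(\eta\sum_i\|\beta_i\|+o(1)\Big).$$
Since $\eta$ was arbitrary, the claim follows. ∎

#### Amplification saturates

For $c\in[0,1)$, let $C_c=(1-c)I+c\mathbf 1\mathbf 1^\top$, and define
$$g(c)=\sum_ja_j(C_c),\qquad\psi(c)=c\,g(c)^2.$$
Then $g(0)=\lambda$ and $\psi(c)\le\mathbf a(C_c)^\top C_c\,\mathbf a(C_c)<1$.

Applying the mechanism to $m$ disjoint copies of a formula turns its signal $\beta$ into $g(|\beta|^2)\beta$. After $k$ such rounds, the signal is $G_k(|\beta|^2)\beta$, where
$$G_k(c)=\prod_{j=0}^{k-1}g(\psi^j(c)),\qquad\psi^k(c)=c\,G_k(c)^2,$$
and $\psi^j$ is the $j$-th iterate. For $0\le q<\lambda^{2k}$, put $\Phi_k(q)=\lambda^{-k}G_k(\lambda^{-2k}q)$.

**Lemma 8.** *The functions $\Phi_k$ converge locally uniformly on $[0,\infty)$ to a continuous $\Phi$ with $\Phi(0)=1$ and $q\Phi(q)^2<1$. For every $\beta\in\mathcal F$, the function $\Phi(|\beta|^2)\beta$ lies in the closure $\overline{\mathcal S}\subseteq\mathcal F$.*

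*Proof.* Since $g$ is Lipschitz near $0$, there are $\bar c\in(0,1)$ and $B>0$ such that $g>0$ on $[0,\bar c]$ and, on this interval,

$$|\log g(c)-\log g(c')|\le B|c-c'|,\qquad|\psi(c)-\psi(c')|\le\lambda^2e^{B\max(c,c')}|c-c'|. \tag{6}$$

Let $b=B\bar c/(\lambda^2-1)$ and $q_0=\bar ce^{-b}$. For $q,q'\in[0,q_0]$, consider the orbits $c_j=\psi^j(\lambda^{-2k}q)$ and $c'_j=\psi^j(\lambda^{-2k}q')$. We claim that, for $j\le k$,
$$c_j,c_j'\le\bar c\,\lambda^{2(j-k)},\qquad|c_j-c_j'|\le e^b\lambda^{2(j-k)}|q-q'| .$$
Indeed, if the first bound holds before step $j$, the exponential factors in (6) multiply to at most $e^b$. This gives the second bound at step $j$. Comparing with the orbit of $0$ then gives the first.

It follows from (6) that $\log\Phi_k$ is Lipschitz on $[0,q_0]$, with a constant independent of $k$. Also $\Phi_k(0)=1$. Separating the first factor of $G_{k+1}$ gives
$$\Phi_{k+1}(q)=\kappa\,\Phi_k(\kappa^2q),\qquad\kappa=g(\lambda^{-2k-2}q)/\lambda=1+O(\lambda^{-2k}).$$
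Thus $|\log\Phi_{k+1}-\log\Phi_k|=O(\lambda^{-2k})$ on $[0,q_0/2]$ for large $k$. The sequence converges uniformly there, and its limit satisfies $q\Phi(q)^2\le\bar c<1$.

Separating the last factor instead gives
$$\Phi_{k+1}(\lambda^2q)=\lambda^{-1}g\big(q\Phi_k(q)^2\big)\Phi_k(q).$$
Suppose that convergence is uniform on $[0,q_1]$, with $q\Phi(q)^2<1$ there. By continuity of $g$, convergence is then uniform on $[0,\lambda^2q_1]$, and $\lambda^2q\,\Phi(\lambda^2q)^2=\psi(q\Phi(q)^2)<1$. Induction proves the first assertion.

For $\beta\in\mathcal F$, Lemma 7 gives signals $\lambda^{-k}\beta_k$ with $\beta_k\to\beta$. Amplifying the $k$-th of them $k$ times produces the signal $\Phi_k(|\beta_k|^2)\beta_k$. This converges uniformly to $\Phi(|\beta|^2)\beta$. ∎

#### Saturation generates all continuous functions

**Lemma 9.** *For every continuous $f:\mathcal C_n\to\mathbb R$ and every $k\le r$, we have $f\xi_k\in\mathcal F$.*

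*Proof.* Let $\beta\in\mathcal F$ satisfy $\langle\beta,\xi_k\rangle\equiv0$. For $s,t>0$, apply Lemma 8 to $\sqrt s\,\xi_k+t\beta$ and to $\sqrt s\,\xi_k-t\beta$. Adding the results gives $\Phi(s+t^2|\beta|^2)\xi_k\in\mathcal F$.

This element depends continuously on $s\ge0$, so its integral over $s\in[0,4]$ also lies in $\mathcal F$. The integral equals $\Psi(t^2|\beta|^2)\xi_k$, where $\Psi(q)=\int_q^{q+4}\Phi$. Since $|\Phi(4)|<1/2$, we have $\Psi'(0)=\Phi(4)-1\ne0$. Subtracting $\Psi(0)\xi_k$, dividing by $t^2$ and letting $t\to0$ shows that

$$|\beta|^2\xi_k\in\mathcal F. \tag{7}$$

Let $\mathcal A$ be the set of continuous $f$ with $f\xi_k\in\mathcal F$ for all $k$. It is a closed vector space that contains the constants. Taking $\beta=e_i+e_j$ in (7) shows that it contains $2+2R_{ij}$, and hence every coordinate $R_{ij}$. Taking $\beta=f\xi_l$ with $l\ne k$ shows that it is closed under squaring, and hence under products. By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous function. ∎

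#### Proof of Theorem 4

Set $c_*=\sup_qq\Phi(q)^2\in(0,1]$. By compactness of $\mathcal C_n$, we can write $F=(1-c)I+cF_0$ with $0<c<c_*$ and a continuous map $F_0:\mathcal C_n\to\mathcal C_{n'}$. By the intermediate value theorem, some $q$ satisfies $q\Phi(q)^2=c$. Define
$$\beta_i=\sqrt q\,\sum_{k=1}^{n'}\big(F_0^{1/2}\big)_{ik}\,\xi_k .$$
The positive semidefinite square root is continuous, so $\beta_i\in\mathcal F$ by Lemma 9. Since $|\beta_i|^2\equiv q$, Lemma 8 shows that $\Phi(q)\beta_i$ is a uniform limit of signals.

As outputs, we take disjoint formulas whose signals approximate these functions. For $i\ne j$, the correlation of two outputs is the inner product of their signals. It therefore approximates $\Phi(q)^2\langle\beta_i,\beta_j\rangle=c(F_0)_{ij}=F_{ij}$ uniformly.

For the iSCM mechanism with $m$ equal weights $w$,
$$\psi(c)=\frac{m^2w^2c}{1+mw^2+m(m-1)w^2c},\qquad\lambda^2=\frac{m^2w^2}{1+mw^2}.$$
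With $\hat c=1-1/(m(m-1)w^2)$, this reads $1/\psi(c)-1/\hat c=\lambda^{-2}(1/c-1/\hat c)$. Hence, for $q>0$,
$$q\Phi(q)^2=\lim_k\psi^k(\lambda^{-2k}q)=(1/q+1/\hat c)^{-1}.$$
The supremum is $c_*=\hat c$. ∎

### A.5 Long-Run Behavior (Corollary 5)

We identify $\mathcal C_2$ with $[-1,1]$ and set $c=c_*/2$. In $(-c,c)$, choose pairwise disjoint closed intervals $I_1,\dots,I_k,A_0,A_1,J_0,J_1$ of positive length, with $0\in A_0$. Choose a continuous $f:[-1,1]\to[-c,c]$ that

- maps each $I_i$ to its midpoint,
- maps each $A_b$ to the midpoint of $A_{1-b}$, and
- takes the values $-c$ and $c$ at the two endpoints of each $J_b$.

Every continuous $\hat f$ sufficiently close to $f$ satisfies
$$\hat f(I_i)\subseteq I_i,\qquad\hat f(A_b)\subseteq A_{1-b},\qquad\hat f(J_b)\supseteq J_0\cup J_1 .$$
Theorem 4 provides a circuit with such a map, and the associated temporal model obeys $\rho_{t+1}=\hat f(\rho_t)$.

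Each $I_i$ contains a fixed point of $\hat f$. The full state $R_{t+1}$ is a function of $\rho_t$, so each fixed point gives a stationary state. This proves property 1. Property 2 follows from $0\in A_0$. For property 3, the sets
$$\{\rho:\hat f^t(\rho)\in J_{b_t}\text{ for all }t\le t_0\}$$
are compact and nested in $t_0$. They are nonempty by the covering relation, so they have a common point.

For iSCMs, $\hat f(\rho)$ is jointly continuous in $\rho$ and the weights. The three properties therefore persist under small perturbations of the weights.

Finally, let $L_0>1$. The iSCM mechanism with $m$ weights $w=L_0/m$ has $m(m-1)w^2=L_0^2(1-1/m)$, which exceeds $1$ for large $m$. Its circuits have $L=L_0$, so convergence and uniqueness both fail. For $L_0\le1$, Theorem 2 applies. ∎

### A.6 Hardness (Theorem 6)

Let $c=c_*/2$ and $\epsilon=c/10$. A *register* is a pair of variables, and its *value* $y$ is their correlation divided by $c$.

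By Theorem 4, any continuous $[0,1]$-valued function of a fixed number of register values can be written into a new register with error at most $1/10$. This holds whatever the correlations between different registers are. Such circuits can therefore be combined freely, each with its own noises and each reading its inputs at lag one. Both reductions use a fixed finite list of circuits, so they run in polynomial time.

Let $h_{a,b}$ be the continuous function that equals $0$ up to $a$, equals $1$ from $b$ on, and is linear in between. Write $h=h_{1/5,\,4/5}$.

**Part (a).** We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes, each of which is the output of exactly one gate. Each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
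- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

We give each node a register. A NOR gate with input values $y,y'$ writes $1-h(\max(y,y'))$. A PURIFY gate with input value $y$ writes $h_{1/5,\,1/2}(y)$ and $h_{1/2,\,4/5}(y)$.

If $\|\Gamma(R)-R\|_{\max}\le\epsilon$, each register value in $R$ is within $1/5$ of the prescribed function of its inputs. We decode $y\le1/5$ as $0$, $y\ge4/5$ as $1$, and all other values as $\bot$. The NOR rules then hold, as does the PURIFY rule for inputs in $\{0,1\}$. For an arbitrary input, the first PURIFY output decodes to $1$ if $y\ge1/2$, and the second decodes to $0$ otherwise. The decoded assignment therefore solves the instance.

**Part (b).** Fix a one-tape Turing machine that decides a PSPACE-complete language in polynomial space. We may assume that it halts on the first cell and that its configuration then stays unchanged.

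Given an input word, we encode each of the polynomially many cells by a constant number of bits. These record the tape symbol, the machine state if the head is present, and an acceptance flag that is initially $0$. Each bit at the next step is a Boolean function of the bits of at most three cells. We store each bit modulo $2$ relative to its initial value, so all stored bits start at $0$. Only Boolean functions of bounded arity occur, and there are finitely many of these.

We give each stored bit a register. It is updated by applying $h$ to the input values and evaluating the multilinear extension of its Boolean function. From $R_0=I$, all register values are $0$. By induction, each value stays within $1/10$ of the corresponding bit at all times.

The correlation in the register of the first cell's acceptance flag thus has limit superior at least $9c/10$ if the machine accepts, and at most $c/10$ otherwise. An approximation within $\epsilon$ distinguishes the two cases. ∎
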